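\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hth}{\widehat\theta}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{proposition*}{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\title{\textbf{Annealed Sequential Allocation and the Exact Range of\\ Bounded Exposure to Inferior Treatments}}
\author{Claude}
\date{Autonomous unpublished manuscript}

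\begin{document}
\maketitle

\begin{abstract}
An adaptive trial has bounded exposure if its second-largest allocation count has all moments bounded uniformly in the sample size. \citet{KJB} stated that the deterministic larger-mean rule has this property, and \citet{KDB} asked whether it survives randomization. We show that the deterministic rule does not have it, and that suitably cooled randomization does. Under the deterministic rule with normal responses, the final count has a tail $\kappa/t$ with an explicit constant, and its mean after $n$ patients grows like $\kappa\log n$. For annealed randomization with a regular cooling schedule, we determine the exact tail exponent. The result holds for any number of treatments, for general links and continuous responses, and without conditioning on a stabilization event. It yields a necessary and sufficient condition for bounded exposure. For the probit link, the scale must fall faster than every power of $1/\log n$ and more slowly than $(n\log n)^{-1/2}$. At the slow edge, the scale $(\log n)^{-q}$ gives the exponent $(2q-1)_+$. At the fast edge, the moments become bounded one at a time, at thresholds given by zeros of Hermite polynomials.
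\end{abstract}

\section{Introduction}

The patients in a sequential trial supply its evidence and also bear its mistakes. A good allocation rule should therefore give up a poor treatment early. It should also do so reliably, since a rule that usually stops early may still, on occasion, keep a poor treatment in use for most of the trial.

The bandit literature, beginning with \citet{Thompson} and \citet{Robbins}, mostly measures this cost by an expected count. \citet{LR} showed that a rule which is efficient at every parameter value must use each inferior treatment at least logarithmically often. Response-adaptive randomization \citep{HR} adds the requirement that assignments be hard to guess, as a protection against selection bias \citep{BH}. A standard example is the rule of \citet{BB}, which passes the estimated contrast through a probit link with a fixed scale $c$.

\citet{KJB} pursued a different goal. They accept a small probability of selecting the wrong treatment, and ask that the abandoned treatments receive a bounded number of patients. For the rule that always assigns the treatment with the largest sample mean, they state that the second-largest count is almost surely finite and that all its moments are bounded in the sample size. The latter property is called \emph{bounded exposure}.

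\citet{KDB} took this statement as their benchmark. They proved that a fixed scale gives linear exposure, and they introduced annealed rules, whose scale $c_n$ decreases to zero. Their finiteness criteria count only the allocations made after the estimates have settled in the correct order. The allocations made before that time are not controlled, so the following question remained open.

\medskip
\noindent\emph{Which cooling rates give bounded exposure when every patient in the trial is counted?}
\medskip

We answer it by computing the tail of the final second-largest count $M$. Consider two treatments and the probit link, and let $\sigma$ be the standard deviation of the inferior response. Suppose that the limits
\[
 q=\lim n\log n\,\log(c_n/c_{n+1}),\qquad a=\lim c_n\sqrt{2n\log n}
\]
exist in $[0,\infty]$. For example, $c_n=(\log n)^{-q}$ has index $q$. Our main result, Theorem~\ref{thm:main}, then gives
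\[
 \lim_{t\to\infty}\frac{-\log\Prob(M>t)}{\log t}
 =\min\Big\{(2q-1)_+,\ \tfrac12+\beta(a/\sigma)\Big\},
\]
where $\beta(y)$ is the exponent for Brownian motion to stay above the curve $y\sqrt t$. Bounded exposure thus holds exactly when $q=a=\infty$. The scale $c_n=n^{-1/2}$ achieves it with no knowledge of the parameters.

The deterministic rule lies outside this range. We prove that it has $\Prob(M>t)\sim\kappa/t$ with $\kappa>0$. The almost sure finiteness stated by \citet{KJB} is correct, but their moment bound fails already for the mean. The logarithmic schedule $c_n=\gamma/\sqrt{\log n}$ studied by \citet{KDB} lies outside on the other side, and has no bounded moment of any positive order.

In both cases the superior treatment starts badly, is set aside, and returns very late. Under fast cooling this happens when its sample mean is stuck close to the true mean of a rival. Under slow cooling it happens through a long chain of isolated assignments, each of which barely keeps the treatment within reach.

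Related work on bandits concerns regret rather than the abandoned count. \citet{CGLN} showed that Boltzmann exploration with a monotone schedule either explores too much or risks settling on a wrong arm, and \citet{OB} study annealed softmax rules with many arms. \citet{FG} found heavy regret tails, also caused by a poor start of the best arm, for rules that attain the Lai--Robbins bound. The running-minimum description of the deterministic rule that we use appears in analyses of greedy bandit rules by \citet{BHJK} and \citet{JLP}. Square-root boundary exponents go back to \citet{Breiman} and \citet{Uchiyama}.

The paper is organized as follows. Section~\ref{sec:prelim} introduces the model. Section~\ref{sec:det} treats the deterministic rule. Section~\ref{sec:ann} proves lower and upper tail bounds for annealed rules, and Section~\ref{sec:class} combines them into the classification. Section~\ref{sec:conc} concludes. We write $\Phi$ and $\phi$ for the standard normal distribution function and density, and $x_+=\max(x,0)$. The variable $t$ tends to infinity through the integers.

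\section{Preliminaries: Model and Notations}\label{sec:prelim}

There are $k\ge2$ treatments with independent i.i.d.\ response streams $X_{j,1},X_{j,2},\ldots$, having means $\theta_1>\cdots>\theta_k$ and variances $\sigma_j^2$. Put
\[
 \sigma_*=\max_{j\ge2}\sigma_j,\qquad \eta=\tfrac14\min_{j<k}(\theta_j-\theta_{j+1}).
\]
Let $\bar X_{j,m}$ be the mean of the first $m$ entries of stream $j$. Each treatment initially receives $m_0\ge1$ patients. After $n$ patients, treatment $j$ has count $N_{j,n}$ and sample mean $\hth_{j,n}=\bar X_{j,N_{j,n}}$. The history is $\F_n$, the next assignment is $A_{n+1}$, and $p_{j,n}=\Prob(A_{n+1}=j\mid\F_n)$. Assignments are drawn using random numbers that are independent of the streams.

Let $N_n^{(2)}$ be the second-largest of $N_{1,n},\ldots,N_{k,n}$, and let
\[
 M=\lim_{n\to\infty}N_n^{(2)}\le\infty .
\]
By monotone convergence, $\sup_n\Exp\{(N^{(2)}_n)^r\}=\Exp(M^r)$. Bounded exposure means that this is finite for every $r>0$.

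\begin{assumption}[Responses]\label{ass:resp}
Each stream has a density $f_j$, and for some $C\ge1$,
\[
 C^{-1}e^{-|x|^C}\le f_j(x)\le Ce^{-|x|/C},\qquad x\in\R .
\]
\end{assumption}

\begin{assumption}[Link]\label{ass:link}
The function $G$ is a symmetric distribution function with a positive continuous density, and $\Lambda(x)=-\log G(-x)$ satisfies $x\Lambda'(x)/\Lambda(x)\to\alpha\in(0,\infty)$ as $x\to\infty$.
\end{assumption}

Normal, logistic and Laplace responses are covered. The probit link has $\alpha=2$ and the logistic link has $\alpha=1$. For a positive sequence $c_n\downarrow0$, define
\[
 g_n(x)=G(-x/c_n),\qquad b_n=c_n\Lambda^{-1}(\log n).
\]
Thus $g_n(b_n)=1/n$. Roughly speaking, a treatment that trails by less than $b_n$ is tried again before stage $2n$, while one that trails by more is not.

\begin{assumption}[Regular cooling]\label{ass:cool}
The limits $q=\lim n\log n\,\log(c_n/c_{n+1})$ and $a=\lim\sqrt n\,b_n$ exist in $[0,\infty]$.
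\end{assumption}

We call a rule \emph{annealed} if there is a constant $K\ge1$ such that, for all $i\ne j$ and $n\ge km_0$,
\begin{align}
 p_{i,n}&\le K\,g_n(\hth_{j,n}-\hth_{i,n}),\label{eq:up}\\
 p_{i,n}&\ge K^{-1}g_n(\hth_{j,n}-\hth_{i,n})\qquad\text{whenever }\hth_{i,n}=\max_{l\ne j}\hth_{l,n}.\label{eq:low}
\end{align}
Since $g_n$ is decreasing, \eqref{eq:low} implies
\begin{equation}\label{eq:leave}
 1-p_{j,n}\ge K^{-1}g_n(\hth_{j,n}-\hth_{i,n})\qquad\text{for all }i\ne j .
\end{equation}

The two-treatment rule $p_{1,n}=G\{(\hth_{1,n}-\hth_{2,n})/c_n\}$ of \citet{KDB} is annealed with $K=1$. Their product-score rule,
\[
 p_{i,n}\propto\prod_{l\ne i}G\{(\hth_{i,n}-\hth_{l,n})/c_n\},
\]
is annealed with $K=k2^{k-1}$, because the scores sum to a number in $[2^{1-k},k]$. The Boltzmann rule $p_{i,n}\propto\exp(\hth_{i,n}/c_n)$ is annealed for the logistic link, with $K=k$.

\section{The Deterministic Rule}\label{sec:det}

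In this section the responses are normal, and every patient after the initial sample receives the treatment with the largest sample mean. Define
\[
 W_j=\inf_{m\ge m_0}\bar X_{j,m},\qquad V_j=\max_{i\ne j}W_i,\qquad
 \tau_j(v)=\inf\{m\ge m_0:\bar X_{j,m}<v\}.
\]
The running mean converges to $\theta_j$ and falls below it infinitely often. Hence $W_j<\theta_j$, the infimum is attained, and the distribution function $F_j$ of $W_j$ is continuous. Let $w$ be the treatment with the largest $W_j$, and let $m^*$ be the index at which $W_w$ is attained. Both are almost surely unique.

\begin{lemma}[Final allocation counts]\label{lem:final}
Almost surely, $N_{j,\infty}=\tau_j(V_j)$ for every $j$. This count is infinite only for $j=w$. All other counts have reached their final values once $N_{w,n}>m^*$.
\end{lemma}

\begin{proof}
For $j\ne w$ we have $V_j=W_w>W_j$, so $\tau_j(V_j)<\infty$. If treatment $j$ reaches this count, it trails $w$ forever and is never assigned again. Thus $N_{w,\infty}=\infty=\tau_w(V_w)$. In particular, $w$ is assigned at a stage when its count is $m^*$ and its mean is $W_w$. At that stage every other mean is below $W_w$, so every other count has reached $\tau_j(V_j)$.
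\end{proof}

\begin{lemma}[Density of the running minimum]\label{lem:density}
On $(-\infty,\theta_j)$, the function $F_j$ has the positive continuous derivative
\[
 F_j'(x)=\Prob(\bar X_{j,r}>x\text{ for all }r\ge1)\sum_{m\ge m_0}
 \varpi_m\frac{\sqrt m}{\sigma_j}\,\phi\Big(\frac{\sqrt m\,(x-\theta_j)}{\sigma_j}\Big),
\]
where $\varpi_m=\Prob(\bar X_{j,r}>\bar X_{j,m}\text{ for }m_0\le r<m)$.
\end{lemma}

\begin{proof}
Decompose according to the index $m$ of the minimum, and condition on $\bar X_{j,m}=x$. By normality, the differences $\bar X_{j,r}-\bar X_{j,m}$ with $r<m$ are independent of $\bar X_{j,m}$. The later running means exceed $x$ exactly when all running means of $X_{j,m+1},X_{j,m+2},\ldots$ do. This gives the formula. The series converges locally uniformly for $x<\theta_j$. The first factor is continuous because a running minimum has no atoms. It is positive because a random walk with positive drift stays positive with positive probability.
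\end{proof}

Let $(S_m)$ be a random walk with standard normal steps, and put
\[
 \tau=\inf\{m\ge m_0:S_m<0\},\qquad h=\Exp|S_\tau|,\qquad
 \kappa=h\sum_{j=2}^k\sigma_j\,(F_1\cdots F_{j-1})'(\theta_j).
\]

\begin{theorem}[Failure of bounded exposure]\label{thm:det}
For every $k\ge2$ and $m_0\ge1$, we have $0<\kappa<\infty$ and
\[
 \Prob(M>t)\sim\frac\kappa t,\qquad \Exp(N_n^{(2)})\sim\kappa\log n .
\]
For every $r>1$, the moment $\Exp\{(N_n^{(2)})^r\}$ is of exact order $n^{r-1}$.
\end{theorem}

\begin{proof}
\emph{Step 1: the tail of $\tau$.} A change of drift gives
\begin{equation}\label{eq:tilt}
 \Prob\{\tau_j(\theta_j+\sigma_jx)=m\}=\Exp\big[e^{-xS_m-mx^2/2};\ \tau=m\big].
\end{equation}
The normal law has an increasing hazard rate. So, given $\tau=m>m_0$, the overshoot $|S_\tau|$ is stochastically smaller than $|S_1|$. In particular $0<h<\infty$, and Lemma~\ref{lem:density} gives $0<\kappa<\infty$.

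For $x>0$, the left side of \eqref{eq:tilt} sums to one over $m$. By dominated convergence,
\[
 1-\Exp e^{-x^2\tau/2}=\Exp\big[(e^{x|S_\tau|}-1)e^{-x^2\tau/2}\big]\sim hx\qquad(x\downarrow0).
\]
Karamata's Tauberian theorem \citep[Section XIII.5]{Feller} yields $\Prob(\tau>t)\sim h\sqrt{2/(\pi t)}$.

\emph{Step 2: integration over the threshold.} Integrating \eqref{eq:tilt} in $x$ and summing over $m>t$ gives
\begin{equation}\label{eq:int}
 \int_\R\Prob\{t<\tau_j(v)<\infty\}\,dv
 =\sigma_j\Exp\Big[\sqrt{2\pi/\tau}\;e^{S_\tau^2/(2\tau)};\ \tau>t\Big]\sim\frac{h\sigma_j}{t}.
\end{equation}
Here the overshoot bound shows that the exponential factor has conditional mean tending to one, and Step 1 gives $\Exp[\tau^{-1/2};\tau>t]\sim h/(t\sqrt{2\pi})$.

\emph{Step 3: localization.} For $m>m_0$, the event $\tau_j(v)=m$ forces $\bar X_{j,m}<v\le\bar X_{j,m-1}$. Therefore
\begin{equation}\label{eq:loc}
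 \Prob\{\tau_j(v)=m\}\le\exp\{-(m-1)(v-\theta_j)^2/(2\sigma_j^2)\}.
\end{equation}
Thresholds outside a fixed neighbourhood of $\theta_j$ thus contribute exponentially little to \eqref{eq:int}. The same is true if $dv$ is replaced by the law of $V_j$.

The variable $V_j$ is independent of stream $j$. Near $\theta_j$ its distribution function is $F_1\cdots F_{j-1}$, an empty product being one. Lemmas~\ref{lem:final} and~\ref{lem:density} now give
\[
 t\,\Prob(t<N_{j,\infty}<\infty)\to h\sigma_j(F_1\cdots F_{j-1})'(\theta_j).
\]
The union of these $k$ events is $\{M>t\}$. If two of them occur, the common threshold $W_w$ is farther than $\eta$ from one of the two means. By \eqref{eq:loc}, the intersections are exponentially small. Hence $t\Prob(M>t)\to\kappa$.

\emph{Step 4: finite samples.} Always $N_n^{(2)}\le\min(M,n)$. If $M\le n/(2k)$ and $m^*\le n/2$, then $N_{w,n}>n/2\ge m^*$, and Lemma~\ref{lem:final} gives $N_n^{(2)}=M$. Next, for some $c,C>0$,
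\[
 \Prob(M=m,\ m^*>n/2)\le Ce^{-cm}+Ce^{-cn}.
\]
The first term covers the case $W_w>\theta_w-\eta$, by \eqref{eq:loc}. The second covers the case $W_w\le\theta_w-\eta$, by the Chernoff bound. Consequently, for $r\ge1$,
\[
 \Exp[M^r;\ M\le n/(2k)]-O(1)\le\Exp\{(N_n^{(2)})^r\}\le\Exp\{\min(M,n)^r\}.
\]
The moment statements follow from the tail of $M$.
\end{proof}

\begin{remark}[Comparison with earlier statements]
Theorem~\ref{thm:det} contradicts part (ii) of Theorems 3.1 and 5.1 of \citet{KJB}, in the numbering of the arXiv version. Their Remark 7 bounds the smaller count by the sum of the indices beyond which the two running means stay accurate. These indices count observations within a stream. They do not bound the number of patients who receive the inferior treatment while the superior stream is waiting to advance. The same distinction applies to the stabilization time in Section 7.3 of \citet{KDB}. Slow growth is in fact visible in the first configuration of Table 1 of \citet{KJB}, where the simulated mean rises from $16.4$ at $n=200$ to $18.6$ at $n=3500$.
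\end{remark}

\section{Annealed Randomized Allocation}\label{sec:ann}

From now on the rule is annealed and Assumptions~\ref{ass:resp}--\ref{ass:cool} hold. Write
\[
 d=q-1/\alpha,\qquad \lambda_n(x)=n\,g_n(x).
\]

\begin{lemma}[Behaviour of the scale]\label{lem:scale}
\leavevmode
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item For fixed $s>0$, $g_n(sb_n)=n^{-s^\alpha+o(1)}$.
\item The ratio $\log(b_m/b_n)/\log(\log n/\log m)$ tends to $d$ as $m\to\infty$, uniformly in $n>m$. In particular, $b_n$ eventually decreases to zero if $d>0$. If $q<\infty$, then $b_n=(\log n)^{-d+o(1)}$ and $a=\infty$.
\item For fixed $\ell>0$, the solution of $\lambda_n(x)=\ell$ is
\[
 x=b_n\Big\{1-\frac{\log\ell+o(1)}{\alpha\log n}\Big\}.
\]
\item Fix $Q>0$ and $0<\mu'<\alpha q-1$. For all large $v$ and all $x$ with $\lambda_v(x)\le Q$,
\[
 \lambda_n(x)\le\lambda_v(x)\,(v/n)^{\mu'},\qquad n\ge v .
\]
\end{enumerate}
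\end{lemma}

\begin{proof}
Assumption~\ref{ass:link} gives $\Lambda(sx)/\Lambda(x)\to s^\alpha$, which is (i). It also shows that $\log\Lambda^{-1}(y)$ has derivative $\{1+o(1)\}/(\alpha y)$. This proves (iii), since the solution there is $c_n\Lambda^{-1}(\log n-\log\ell)$. It further gives $n\log n\,\log(b_n/b_{n+1})\to d$, and (ii) follows by summation.

For (iv), suppose $\lambda_n(x)\le Q$, so that $\Lambda(x/c_n)\ge\log(n/Q)$. For large $n$, uniformly in such $x$,
\[
 \Lambda(x/c_{n+1})-\Lambda(x/c_n)\ge\{\alpha-o(1)\}\log(n/Q)\log(c_n/c_{n+1})\ge(1+\mu')/n .
\]
Hence $\lambda_{n+1}(x)\le\lambda_n(x)\{n/(n+1)\}^{\mu'}\le Q$, and induction finishes the proof.
\end{proof}

Let $B$ be a standard Brownian motion, so that $U(s)=e^{-s/2}B(e^s)$ is a stationary Ornstein--Uhlenbeck process. Define $\beta(y)$ as the smallest eigenvalue of
\[
 f\mapsto-\tfrac12\{f''(x)-xf'(x)\}\qquad\text{on }L^2((y,\infty),\phi),\quad f(y)=0,
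\]
and put $\beta(\infty)=\infty$. Let $z_m$ be the largest zero of the Hermite polynomial $\mathrm{He}_m=(-1)^m\phi^{(m)}/\phi$. We shall use the following classical facts; see \citet{Breiman} and \citet{Uchiyama} for the spectral approach.

\begin{proposition*}[Square-root boundaries]
The function $\beta$ is positive, continuous and strictly increasing, it tends to infinity, and $\beta(z_m)=m/2$. If $I$ is a finite union of intervals of total length $T$, then
\begin{equation}\label{eq:OUup}
 \Prob(U>y\text{ on }I)\le e^{-\beta(y)T}.
\end{equation}
Moreover, as $T\to\infty$,
\begin{equation}\label{eq:OUlow}
 \inf_{y+1\le z\le y+2}\Prob\{U>y\text{ on }[0,T],\ y+1<U(T)<y+2\mid U(0)=z\}=e^{-\beta(y)T+O(1)}.
\end{equation}
\end{proposition*}

These facts follow because the operator is unitarily equivalent to $-\frac12\partial_x^2+x^2/8-1/4$ on the half-line, which has discrete spectrum and a positive ground state. The polynomial $\mathrm{He}_m$ is a positive eigenfunction on $(z_m,\infty)$, with eigenvalue $m/2$. The killed semigroup has $L^2(\phi)$ norm $e^{-\beta(y)T}$ and the free semigroup is a contraction, which gives \eqref{eq:OUup}. The leading term of the eigenfunction expansion gives \eqref{eq:OUlow}.

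\subsection{Late return of the superior treatment}

The lower bounds come from two explicit ways in which treatment 1 can return late. Both use the next lemma.

\begin{lemma}[Recovery]\label{lem:recover}
Almost surely, if $j\ge2$ is the only treatment sampled infinitely often, then the final sample mean of treatment 1 is at most $\theta_j$.
\end{lemma}

\begin{proof}
Otherwise $\hth_{1,n}>\hth_{j,n}$ for all large $n$, by the strong law. Then \eqref{eq:leave} gives $1-p_{j,n}\ge1/(2K)$ eventually. By the conditional Borel--Cantelli lemma \citep[Section 12.15]{Williams}, some other treatment is sampled infinitely often.
\end{proof}

Thus $M>t$ almost surely on the event that $j$ receives more than $t$ patients and $\hth_{1,n}>\theta_j$ for all large $n$.

\begin{proposition}[Lower bound under fast cooling]\label{prop:lowfast}
If $a<\infty$, then $\Prob(M>t)\ge t^{-1/2-\beta(a/\sigma_*)+o(1)}$.
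\end{proposition}

\begin{proof}
Choose $j\ge2$ with $\sigma_j=\sigma_*$, fix $\eps>0$, and put $y=(a+3\eps)/\sigma_j$. Consider three independent conditions on the streams:
\begin{enumerate}[label=(\alph*)]
\item $\bar X_{1,m_0}<\theta_j+\eps t^{-1/2}$, and $\bar X_{1,m}>\theta_j$ for all $m\ge m_0$;
\item $\bar X_{l,m_0}<\theta_j$ for all $l\notin\{1,j\}$;
\item $\sqrt m\,(\bar X_{j,m}-\theta_j)/\sigma_j>y$ for all $m\le t$.
\end{enumerate}
Condition (a) has probability at least a constant times $t^{-1/2}$, because $\bar X_{1,m_0}$ has a density bounded below near $\theta_j$, and $\theta_1>\theta_j$. Condition (b) has a fixed positive probability.

For (c), take $T$ large, with $e^T$ an integer, so that \eqref{eq:OUlow} exceeds $e^{-\{\beta(y)+\eps\}T}$. By Donsker's theorem and compactness of $[y+1,y+2]$, the same lower bound holds for the standardized walk on $[m,e^Tm]$, for all large $m$. Any fixed initial stretch has positive probability, since $f_j>0$. Iterating by the Markov property, (c) has probability at least a constant times $t^{-\beta(y)-\eps}$.

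Now condition on streams satisfying (a)--(c). As long as only $j$ is assigned and $N_{j,n}\le t$, it leads every rival by at least $(a+2\eps)/\sqrt n$. For large $n$ this is at least $sb_n$, where $s=(a+2\eps)/(a+\eps)>1$. By \eqref{eq:up} and Lemma~\ref{lem:scale}(i), the numbers $1-p_{j,n}$ have a summable deterministic bound. Also $p_{j,n}\ge1/(2K)$ by \eqref{eq:low}. So $j$ reaches the count $t+1$ with probability bounded below, uniformly in $t$. Lemma~\ref{lem:recover} then gives $M>t$. Let $\eps\downarrow0$.
\end{proof}

\begin{proposition}[Lower bound under slow cooling]\label{prop:lowslow}
If $q<\infty$, then $\Prob(M>t)\ge t^{-(\alpha q-1)_++o(1)}$. If $\alpha q<1$, then $M=\infty$ almost surely.
\end{proposition}

\begin{proof}
Suppose first that $(b_n)$ is unbounded, as it is when $\alpha q<1$. For each $x>0$, the sequence $g_n(x)$ is nonincreasing and exceeds $1/n$ infinitely often, so its sum diverges. If only $j$ were sampled infinitely often, its lead would stay bounded, and \eqref{eq:leave} would give $\sum_n(1-p_{j,n})=\infty$. Conditional Borel--Cantelli excludes this. Hence $M=\infty$.

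We may therefore assume that $\bar b=\sup_nb_n<\infty$, and so $d\ge0$.

\emph{Step 1: conditions on the streams.} Fix $0<\eps<1/2$ and let $n_r=\lceil\exp\{(1+\eps)^r\}\rceil$. Let $r_0$ be a large constant, and let $r_1=O(\log\log t)$ be the first index with $n_{r_1}>2t$. We require the following.
\begin{enumerate}[label=(\alph*)]
\item $|\bar X_{2,m}-\theta_2|\le m^{-1/3}$ for all $m$, and $\bar X_{l,m_0}<\theta_2-1-2\bar b$ for $l\ge3$.
\item For $r_0\le r<r_1$,
\[
 (1+2\eps^2)b_{n_r}\le\theta_2-\bar X_{1,m_0+r-r_0}\le(1+3\eps^2)b_{n_r}.
\]
\item $\bar X_{1,m}>\theta_2$ for all $m\ge m_0+r_1-r_0$.
\end{enumerate}
Condition (a) has a fixed positive probability, by positivity of the densities and the law of the iterated logarithm. So has the first requirement in (b).

Each later requirement in (b) confines one new response to an interval of length at least $\eps^2b_{n_r}\ge(\log t)^{-O(1)}$, lying within $O(\log\log t)$ of the origin. For (c), it suffices that the next response exceed a value of order $\log\log t$, and that the later partial sums of $X_{1,m}-\theta_2$ stay positive. By Assumption~\ref{ass:resp}, conditions (a)--(c) together have probability at least $\exp\{-(\log\log t)^{O(1)}\}=t^{-o(1)}$.

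\emph{Step 2: the assignments.} Condition on such streams. Consider assignment sequences with $A_{n+1}=1$ at exactly one stage $n$ in each interval $[n_r,2n_r)$, $r_0<r\le r_1$, and with $A_{n+1}=2$ at every other stage before the last of these. Along such a sequence, treatments 1 and 2 have the two largest means, and $N_{2,n}\ge n/2$ for $n\ge n_{r_0}$. In particular, treatment 2 receives more than $t$ patients. By (c) and Lemma~\ref{lem:recover}, $M>t$.

The value with index $r$ in (b) is current, from stage $n_{r_0}$ on, only at stages in $[n_r,2n_{r+1}]$. So if $r_0$ is large, Lemma~\ref{lem:scale}(ii) gives
\[
 1+\eps^2\le\frac{\hth_{2,n}-\hth_{1,n}}{b_n}\le(1+4\eps^2)(1+\eps)^d
\]
at all stages $n\ge n_{r_0}$ of the sequence. The left inequality gives a summable bound on $1-p_{2,n}$. The finitely many earlier factors $p_{2,n}$ are bounded below by \eqref{eq:low}. Hence the product of all the factors $p_{2,n}$ is at least a constant $c>0$. The right inequality and \eqref{eq:low} give $p_{1,n}\ge K^{-1}n^{-1-\omega}$, where
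\[
 \omega=(1+5\eps^2)^\alpha(1+\eps)^{\alpha d}-1=\alpha d\,\eps+O(\eps^2).
\]
Summing over the possible sequences, their total probability is at least
\[
 c\prod_{r=r_0+1}^{r_1}K^{-1}n_r(2n_r)^{-1-\omega}\ge t^{-\omega(1+\eps)^2/\eps+o(1)},
\]
because $\sum_{r\le r_1}\log n_r\le\{1+o(1)\}(1+\eps)^2\eps^{-1}\log t$. As $\eps\downarrow0$, the quantity $\omega(1+\eps)^2/\eps$ tends to $\alpha d=\alpha q-1$.
\end{proof}

\subsection{The structure of a trial with large exposure}\label{sec:structure}

We now show that no other scenario is more likely on the polynomial scale. For the rest of Section~\ref{sec:ann}, assume $\alpha q>1$. Fix a large $R$, and call an event \emph{negligible} if it has probability $O(t^{-R})$. Fix a small $\eps$ with $1/\eps$ an integer. Put $L=\lceil C_0\log t\rceil$, where $C_0$ is chosen below.

A treatment is \emph{mature} once it has at least $L$ observations. For $n\ge kL$, the \emph{incumbent} $J_n$ is the mature treatment with the largest true mean. The sequence $J_n$ is adapted and nonincreasing. Let $\pi_n=1-p_{J_n,n}$.

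\begin{lemma}[A typical event]\label{lem:good}
There are constants $C_0,C_2$ depending on $R$, and $C_1$ depending on $R$ and $\eps$, such that the following statements hold on an event $\mathcal G$ with negligible complement.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item For every $j$, $|\bar X_{j,m}-\theta_j|$ is at most $\eta$ for $m\ge L$, and at most $m^{-1/2}\log m$ for $m\ge t^\eps$.
\item At every stage $n\ge t^\eps$, the treatment assigned trails no other by more than $C_1b_n$.
\item At most $(k+1)L$ stages $n\ge kL$ have $A_{n+1}\ne J_n$.
\item $\sum_{n\ge kL}\pi_n\le C_2\log t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from Bernstein's inequality and a union bound. By \eqref{eq:up}, part (ii) fails with probability at most $kK\sum_{n\ge t^\eps}g_n(C_1b_n)$. This is negligible for large $C_1$, by Lemma~\ref{lem:scale}(i).

For (iii), let $Y$ count the assignments to a treatment that trails another by at least $2\eta$. Their conditional probabilities are at most $kKg_n(2\eta)$, which is summable because $b_n\to0$. As in Theorem 4.2 of \citet{KDB}, successive conditioning gives
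\[
 \Exp e^Y\le\exp\Big\{(e-1)kK\sum_ng_n(2\eta)\Big\}<\infty .
\]
So $\{Y>L\}$ is negligible for large $C_0$. Under (i), any mature treatment other than $J_n$ trails $J_n$ by at least $2\eta$. At most $kL$ assignments go to immature treatments. This proves (iii).

Finally, let $Y_n$ count the stages $m\in[kL,n)$ with $A_{m+1}\ne J_m$. The process
\[
 \exp\Big\{(1-e^{-1})\sum_{kL\le m<n}\pi_m-Y_n\Big\}
\]
is a nonnegative supermartingale started at one. It exceeds $t^R$ with probability at most $t^{-R}$. Together with (iii), this proves (iv).
\end{proof}

The set of stages at which $J_n=j$ is the \emph{reign} of $j$. A finite reign ends when a better treatment $i<j$ becomes mature, and we call $i$ the \emph{successor} of $j$. The successor is immature throughout the reign, and it receives the last assignment of the reign.

Let $s_r=\lceil t^{r\eps}\rceil$. The intervals $[s_r,s_{r+1}]$ with $2\le r\le1/\eps-2$ are called \emph{blocks}. Such a block is \emph{held by} $(j,i)$ if the reign of $j$ contains $[s_{r-1},2s_{r+1}]$ and has successor $i$. The \emph{log-length} of an interval $[s,s']$ is $\log(s'/s)$.

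\begin{lemma}[Almost all blocks are held]\label{lem:held}
For large $t$, on $\mathcal G\cap\{M>t\}$, all but at most $3k$ blocks are held. If $[s,s']$ is held by $(j,i)$, then every stage $n\ge s$ in the reign of $j$ satisfies
\begin{equation}\label{eq:zeta}
 n(1-3t^{-\eps})\le N_{j,n}\le n,\qquad|\hth_{j,n}-\theta_j|\le\zeta_n:=2n^{-1/2}\log n .
\end{equation}
\end{lemma}

\begin{proof}
Two treatments receive more than $t$ patients each. By Lemma~\ref{lem:good}(iii), the worse of them is the incumbent at some stage beyond $t/2$. The better one eventually matures, so the incumbent changes after stage $t/2$. Thus every reign that meets $[kL,t/2]$ has a successor.

There are fewer than $k$ changes of incumbent, and each lies in at most three of the intervals $[s_{r-1},2s_{r+1}]$. This proves the first claim. If $s=s_r$, then $N_{j,n}\ge n-s_{r-1}-(k+1)L$, and \eqref{eq:zeta} follows from Lemma~\ref{lem:good}(i).
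\end{proof}

\subsection{Upper bounds}

The first bound applies when $b_n$ is large compared with the fluctuations of the incumbent's mean. The successor can then be kept waiting only through unlikely assignment times.

\begin{proposition}[Upper bound from the assignment times]\label{prop:upslow}
Let $0<u<u'\le1$ and $0<\mu<\alpha q-1$. Let $t\to\infty$ through values for which $b_n\ge t^{-u/4}$ whenever $t^u\le n\le t^{u'}$. Then
\[
 \Prob(M>t)\le t^{-\mu(u'-u)+o(1)}.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: reduction to fixed intervals.} Take $R>\mu$. On $\mathcal G\cap\{M>t\}$, consider the held blocks inside $[t^u,t^{u'}]$, and merge those belonging to the same reign. This gives at most $k$ disjoint intervals, which we call windows. Each has a pair $(j,i)$, and their total log-length is at least
\[
 \{u'-u-(3k+5)\eps\}\log t .
\]
The number of possible lists of windows and pairs is bounded in $t$. We therefore fix one list, and bound the probability of the event $\mathcal E\subset\mathcal G\cap\{M>t\}$ on which it occurs.

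For a window $[s,s']$ with pair $(j,i)$, let $T$ be the first stage $n\ge s$ at which $J_n\ne j$, or $|\hth_{j,n}-\theta_j|>\zeta_s$, or the next window begins. This is a stopping time. On $\mathcal E$, it is the first stage after the reign of $j$, so that $T>s'$ and $A_T=i$. Put
\[
 x_n=\theta_j-\zeta_s-\hth_{i,n}.
\]
For $s\le n<T$, inequalities \eqref{eq:up} and \eqref{eq:leave} give
\begin{equation}\label{eq:haz}
 p_{i,n}\le Kg_n(x_n),\qquad\pi_n\ge K^{-1}g_n(x_n+2\zeta_s).
\end{equation}

\emph{Step 2: stages with a high rate.} Let $Q$ be a large constant. Call a stage $n$ with $s\le n<\min(s',T)$ \emph{hot} if $\lambda_n(x_n)>Q$, and \emph{cold} otherwise. Our hypothesis gives $\zeta_s=o(b_n/\log n)$ on the window. By Lemma~\ref{lem:scale}(iii) and \eqref{eq:haz}, a hot stage has $\pi_n\ge Q/(2Kn)$. Summing over all windows, on $\mathcal G$ we get
\begin{equation}\label{eq:hot}
 H:=\sum_{n\text{ hot}}\frac1n\le\frac{2KC_2\log t}{Q}.
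\end{equation}

\emph{Step 3: a product with mean at most one.} Choose $\mu'\in(\mu,\alpha q-1)$ and put $\lambda_*=(\mu'-\mu)/(2K)$. If $q<\infty$, we choose $\mu'$ independently of $Q$. If $q=\infty$, we choose it so large that $\lambda_*\ge Q$.

A \emph{spell} is a maximal run of stages $n\ge s$ on which $N_{i,n}$ is constant. For a spell that contains a cold stage, let $v$ be its first cold stage and $v'\le\infty$ its last stage. Define $Z=\{(v'+1)/v\}^\mu$ if $v'<T$, and $Z=0$ otherwise. By \eqref{eq:haz} and Lemma~\ref{lem:scale}(iv), for large $t$,
\[
 \Exp(Z\mid\F_v)\le K\lambda_v(x_v)\sum_{n\ge v}\Big(\frac{n+1}v\Big)^\mu\Big(\frac vn\Big)^{\mu'}\frac1n\le\frac{\lambda_v(x_v)}{\lambda_*}.
\]
Let $\Pi$ be the product of the factors $Z/\max\{1,\lambda_v(x_v)/\lambda_*\}$ over all such spells in all windows. There are at most $kL$ factors. The stages $v$ are successive stopping times, and each factor is known when the next one begins. Hence $\Exp\Pi\le1$.

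Let $\Gamma$ be the number of these spells with $\lambda_v(x_v)>\lambda_*$. On $\mathcal E$ every spell in the product has $v'<T$, because $A_T=i$. Also, every stage of $[s,s')$ is hot or lies in one of the intervals $[v,v']$. Therefore, on $\mathcal E$,
\begin{equation}\label{eq:Pi}
 \Pi\ge e^{-\mu H}\max(1,Q/\lambda_*)^{-\Gamma}\prod_{\text{windows}}(s'/s)^\mu .
\end{equation}

\emph{Step 4: $\Gamma$ is small.} If $q=\infty$, then $\Gamma=0$. Suppose $q<\infty$. Consider a spell counted by $\Gamma$ that is not the first of its window, and let $n$ be its first stage. If $v>en$, the spell contributes more than one to $H$. So there are at most $H$ such spells.

If $v\le en$, then $\lambda_*<\lambda_v(x_n)\le Q$ and parts (ii) and (iii) of Lemma~\ref{lem:scale} give
\begin{equation}\label{eq:window}
 |x_n-b_n|\le C_Q\,b_n/\log n
\end{equation}
for a constant $C_Q$. The value $x_n$ has just been updated by a new response. Given $\F_{n-1}$ and $A_n=i$, its density is at most $L\sup f_i$. Since $L=O(\log n)$ and $b_n\to0$, the conditional probability of \eqref{eq:window} is at most some $\rho_t\to0$.

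There are at most $kL$ such updates. The probability that at least $Q^{-1}\log t$ of them satisfy \eqref{eq:window} is therefore at most $2^{kL}\rho_t^{(\log t)/Q}$, which is negligible. Outside this event,
\[
 \Gamma\le k+H+Q^{-1}\log t .
\]

\emph{Step 5: conclusion.} Since $(\log Q)/Q\to0$, Step 4 and \eqref{eq:hot} allow us to choose $Q$ so that the first two factors in \eqref{eq:Pi} have product at least $t^{-\eps}$. Markov's inequality gives
\[
 \Prob(\mathcal E)\le t^{\eps-\mu\{u'-u-(3k+5)\eps\}}+O(t^{-R}).
\]
Sum over the lists and let $\eps\downarrow0$.
\end{proof}

The second bound applies when $b_n$ is polynomially small. In that case the incumbent's own responses must stay unusually high.

\begin{proposition}[Upper bound from the responses]\label{prop:upfast}
Let $q=\infty$ and $0<\delta\le1/4$. Let $a'\ge0$ satisfy $\sqrt n\,b_n\ge a'$ for all large $n$, and put
\[
 y_j=\frac{(1-2\delta)a'-2\delta}{\sigma_j},\qquad\beta_*=\min_{j\ge2}\beta(y_j).
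\]
Let $t\to\infty$ through values for which $b_n\le t^{-\delta/8}$ whenever $n\ge t^\delta$. Then
\[
 \Prob(M>t)=O\big(t^{-(1-2\delta)\beta_*}\big).
\]
If $a<\infty$, the right side may be multiplied by $t^{-1/2+\delta}$.
\end{proposition}

\begin{proof}
Take $R>\beta_*+1$. We use only blocks $[s,s']$ with $s\ge t^\delta$, and work on $\mathcal G\cap\{M>t\}$. Put
\[
 e_n=C_1b_n+\zeta_n,\qquad o_n=\delta\,(b_n+n^{-1/2}).
\]
Call the $kL$ variables $\bar X_{i,m}$ with $m\le L$ the \emph{early means}. List them stream by stream. Each has a conditional density $O(L)$ given those before it.

\emph{Step 1: the successor stays close to $\theta_j$.} Let $[s,s']$ be held by $(j,i)$, and let $s\le n\le2s'$. Then $\hth_{i,n}$ is an early mean. It stays unchanged until $i$ is next assigned, which happens within the reign of $j$. Applying Lemma~\ref{lem:good}(ii) and \eqref{eq:zeta} at that stage gives
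\begin{equation}\label{eq:close}
 \theta_j-\hth_{i,n}\le e_s .
\end{equation}

Call the block \emph{spoiled} if $o_{2s'}<\theta_l-Y\le e_s$ for some $l$ and some early mean $Y$. Since $q=\infty$, Lemma~\ref{lem:scale}(ii) gives $b_{s_{r+2}}/b_{2s_{r+1}}\to0$. Hence $e_{s_{r+2}}\le o_{2s_{r+1}}$ for large $t$. It follows that one early mean spoils at most two blocks. Also $e_s\le t^{-\delta/10}$, so it can spoil a block only if it lies within $t^{-\delta/10}$ of a true mean.

The probability that $\nu$ early means lie that close is at most $\{O(L^2t^{-\delta/10})\}^\nu$. This is negligible for $\nu=\lceil11R/\delta\rceil$, a number that does not depend on $\eps$. Take $\eps$ so small that $(3k+2\nu+3)\eps<\delta$. Then, outside a negligible event, the held and unspoiled blocks have total log-length at least $(1-2\delta)\log t$. On each of them, \eqref{eq:close} improves to
\begin{equation}\label{eq:closer}
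 \theta_j-\hth_{i,n}\le o_n,\qquad s\le n\le2s'.
\end{equation}

\emph{Step 2: the incumbent stays high.} By \eqref{eq:leave} and Lemma~\ref{lem:scale}(i), there is $\xi\in(0,1/2)$ with the following property for large $n$. If $J_n=j$ and $\hth_{j,n}-\hth_{i,n}\le(1-\delta)b_n$, then $\pi_n\ge n^{-1+2\xi}$.

Take a real $m$ in a held and unspoiled block. By Lemma~\ref{lem:good}(iv), at most $C_2(2m)^{1-2\xi}\log t$ stages of $[m,2m]$ are of this kind. So some stage $n\in[m,m+m^{1-\xi}]$ is not. At that stage, \eqref{eq:closer} gives
\begin{equation}\label{eq:high}
 \hth_{j,n}-\theta_j>(1-\delta)b_n-o_n\ge\frac{(1-2\delta)a'-\delta}{\sqrt n}.
\end{equation}
By \eqref{eq:zeta}, we also have $N_{j,n}-L=m\{1+O(t^{-\xi'})\}$, where $\xi'=\min(\eps,\xi\delta)$.

\emph{Step 3: Brownian approximation.} The responses have finite exponential moments. By the strong approximation theorem of \citet{KMT}, on an enlarged space there are Brownian motions $B_j$ such that, outside a negligible event,
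\[
 \max_{m\le t}\Big|\sum_{r=L+1}^{L+m}(X_{j,r}-\theta_j)-\sigma_jB_j(m)\Big|=O(\log t).
\]
They can be taken independent of each other and of the early means. The first $L$ centred responses of a stream sum to $O(\log t)$, by Lemma~\ref{lem:good}(i). Gaussian maximal bounds show that, outside a negligible event,
\[
 |B_j(v)-B_j(m)|\le\sqrt m/\log t\qquad\text{for }t^\delta\le m\le t,\quad|v-m|\le mt^{-\xi'/2}.
\]
Thus \eqref{eq:high} implies $B_j(m)>y_j\sqrt m$ for every real $m$ in the block.

Consequently, outside a negligible event, $M>t$ implies the following event $\mathcal O$. There are blocks of total log-length at least $(1-2\delta)\log t$, each labelled by some $j\ge2$, with $B_j(m)>y_j\sqrt m$ throughout every block labelled $j$. The number of labellings is bounded in $t$. Applying \eqref{eq:OUup} to each $B_j$ gives
\[
 \Prob(\mathcal O)=O\big(t^{-(1-2\delta)\beta_*}\big).
\]

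\emph{Step 4: the additional factor.} Let $a<\infty$. By Lemma~\ref{lem:held}, some held block has $s\ge t^{1-(3k+2)\eps}\ge t^{1-\delta}$. At some stage $n$ of this block, the incumbent $j$ is assigned. Lemma~\ref{lem:good}(ii) and \eqref{eq:zeta} then give $\hth_{i,n}-\theta_j\le e_s$. Together with \eqref{eq:close}, this shows that some early mean lies within $O(t^{-(1-\delta)/2}\log t)$ of a true mean. That event has probability $O(t^{-1/2+\delta})$ and is independent of $\mathcal O$.
\end{proof}

\section{Classification According to the Cooling Rate}\label{sec:class}

\begin{theorem}[Exact tail exponent]\label{thm:main}
Under Assumptions~\ref{ass:resp}--\ref{ass:cool}, every annealed rule satisfies
\[
 \lim_{t\to\infty}\frac{-\log\Prob(M>t)}{\log t}=\chi:=
 \min\Big\{(\alpha q-1)_+,\ \tfrac12+\beta(a/\sigma_*)\Big\}.
\]
Consequently, $\sup_n\Exp\{(N_n^{(2)})^r\}$ is finite for $0<r<\chi$ and infinite for $r>\chi$.
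\end{theorem}

\begin{proof}
By Lemma~\ref{lem:scale}(ii), at most one of $q$ and $a$ is finite.

\emph{Case $q<\infty$.} The lower bound on the tail is Proposition~\ref{prop:lowslow}. If $\alpha q\le1$, nothing more is needed. Otherwise $b_n=(\log n)^{-d+o(1)}$, so Proposition~\ref{prop:upslow} applies for all large $t$, with $u'=1$ and any $u\in(0,1)$. Let $u\downarrow0$ and $\mu\uparrow\alpha q-1$.

\emph{Case $a<\infty$.} The lower bound on the tail is Proposition~\ref{prop:lowfast}. Since $b_n=O(n^{-1/2})$, Proposition~\ref{prop:upfast} applies for all large $t$ and every $\delta$. Let $\delta\downarrow0$ and $a'\uparrow a$, taking $a'=0$ if $a=0$. Continuity and monotonicity of $\beta$ give the matching bound.

\emph{Case $q=a=\infty$.} The sequence $b_n$ is eventually decreasing. So for each large $t$, either $b_n\ge t^{-1/32}$ throughout $[t^{1/8},t^{1/4}]$, or $b_n\le t^{-1/32}$ for all $n\ge t^{1/4}$. In the first case, apply Proposition~\ref{prop:upslow} with $u=1/8$ and $u'=1/4$. In the second, apply Proposition~\ref{prop:upfast} with $\delta=1/4$. Both $\mu$ and $a'$ can be arbitrarily large, so the tail is smaller than every power of $1/t$.

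The moment statement follows by integrating the tail.
\end{proof}

\begin{corollary}[Criterion for bounded exposure]\label{cor:iff}
Under Assumptions~\ref{ass:resp}--\ref{ass:cool}, an annealed rule has bounded exposure if and only if
\[
 n\log n\,\log(c_n/c_{n+1})\to\infty\qquad\text{and}\qquad\sqrt n\,c_n\,G^{-1}(1-1/n)\to\infty .
\]
In particular, $c_n=\gamma n^{-s}$ gives bounded exposure for every $\gamma>0$ and $0<s\le1/2$.
\end{corollary}

\begin{proof}
The two conditions say that $q=\infty$ and $a=\infty$, which is equivalent to $\chi=\infty$.
\end{proof}

\begin{corollary}[Hermite thresholds]
Let $a<\infty$ and let $r\ge1$ be an integer. The $r$th moment of $N_n^{(2)}$ is bounded if $a>\sigma_*z_{2r-1}$, and unbounded if $a<\sigma_*z_{2r-1}$. The first three thresholds for $a/\sigma_*$ are $0$, $\sqrt3$ and $(5+\sqrt{10})^{1/2}$.
\end{corollary}

\begin{proof}
We have $\frac12+\beta(z_{2r-1})=r$, and $\beta$ is strictly increasing. The relevant polynomials are $x$, $x^3-3x$ and $x^5-10x^3+15x$.
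\end{proof}

Table~\ref{tab:probit} lists the resulting regimes for the probit link. Its second row is the schedule of Corollary 4.8 of \citet{KDB}. For small $\gamma$, that schedule satisfies their summability criterion. Its heavy tail comes from the patients treated before the estimates stabilize.

\begin{table}[ht]
\centering
\caption{Probit annealing, from the slowest cooling to the fastest. Here $\gamma>0$.}\label{tab:probit}
\smallskip
\begin{tabular}{lll}
\toprule
Scale $c_n$ & Exponent $\chi$ & Second-largest count\\
\midrule
$\gamma(\log n)^{-q}$, $0<q<1/2$ & $0$ & almost surely unbounded\\
$\gamma(\log n)^{-1/2}$ & $0$ & no positive moment bounded\\
$\gamma(\log n)^{-q}$, $q>1/2$ & $2q-1$ & moments of order below $\chi$ bounded\\
$\gamma n^{-s}$, $0<s\le1/2$ & $\infty$ & all moments bounded\\
$\gamma(n\log n)^{-1/2}$ & $\frac12+\beta(\sqrt2\,\gamma/\sigma_*)$ & moments of order below $\chi$ bounded\\
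$\gamma n^{-s}$, $s>1/2$ & $1$ & same exponent as the deterministic rule\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[Correct selection and the inferior count]
Let $\alpha q>1$. Then $M<\infty$ almost surely, so exactly one treatment is used forever. By Lemma~\ref{lem:recover}, it is a wrong one with probability at most $\Prob(\bar X_{1,m}\le\theta_2\text{ for some }m\ge m_0)$. For normal responses, the maximal Chernoff inequality bounds this by $\exp\{-m_0(\theta_1-\theta_2)^2/(2\sigma_1^2)\}$.

When the selection is correct, at most $(k-1)M$ patients ever receive an inferior treatment. Under the conditions of Corollary~\ref{cor:iff}, this total therefore has all moments finite on the event of correct selection. For $k=2$, both lower-bound constructions end in correct selection, so $\Prob(t<N_{2,\infty}<\infty)$ also has the exponent $\chi$. The heavy tails thus count patients on the inferior treatment in trials that reach the right answer.
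\end{remark}

\section{Concluding Remarks}\label{sec:conc}

Bounded exposure had been regarded as an advantage of deterministic allocation, which randomization might forfeit. Within the annealed family, the comparison goes the other way. The deterministic rule has an unbounded mean count, while randomization with a scale such as $n^{-1/2}$ bounds every moment. The scale must stay large enough to resolve near-ties early. It must also fall quickly enough that a discarded treatment does not linger within reach.

The range of schedules with bounded exposure depends only on the link. It does not involve the means, the response densities, the initial sample size or the number of treatments. The responses enter the tail exponent only at the fast edge, and then only through $\sigma_*$.

Some cases are not covered. We have assumed distinct means, continuous responses and regular cooling, and for annealed rules we have not decided the moment of order exactly $\chi$. Binary responses deserve a separate study. Their sample means take only rational values, so the chance of a near-tie should depend on arithmetic properties of the success probabilities.

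\end{document}
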